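# An Efficient Approximation Scheme for Multi-Item EOQ Cost Models with Subadditive Purchase and Transportation Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study an economic order quantity model in which any number of items share shipments. Demand rates are constant, and holding and backlog costs are linear and independent of the price paid. Each item has its own purchase cost function. Each order also pays a transportation cost, which depends on its total weight and includes a positive fixed charge. For arbitrary increasing subadditive cost functions that can be evaluated in polynomial time, we compute a periodic policy whose average cost is within a factor $1+\varepsilon$ of the infimum over all policies. The running time is a function of $\varepsilon$ times a polynomial of fixed degree. The result covers incremental discounts, full truckload costs and carload discount schedules. Unless P = NP, there is no fully polynomial scheme even for identical trucks, and there is no polynomial-time approximation scheme if the cost functions are only assumed to be increasing.

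**Keywords:** Inventory; EOQ cost model; joint replenishment; shipment consolidation; approximation scheme.

---

**1. Introduction.** The economic order quantity (EOQ) model weighs the cost of ordering against the cost of carrying stock. In practice the first of these costs is set by price lists and freight tariffs, which have discounts, flat pieces and jumps. Birbil et al. (2015) show how to optimize a single item under such general costs. They close by asking for a multi-item theory in which several items are consolidated into one shipment. This paper gives such a theory for the case of zero opportunity costs.

Consolidation changes the nature of the problem. A single item requires the choice of one cycle length. With many items, a slow item may fill the space that a fast item leaves in a truck, or alternate between a cheap infrequent carrier and an expensive frequent one. Lot sizes, order times and truck loads must then be chosen together, over time scales that may differ exponentially. An approximation scheme against all policies is known when every ordering cost is a fixed charge (Segev, 2025). In that case the size of a shipment does not affect its price.

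We obtain such a scheme for all increasing subadditive purchase and transportation costs, with or without backlogging. Subadditivity says that one order costs no more than its parts ordered separately, so it holds for the effective prices of any buyer who is free to split orders. Section 3 states the model and the results. In Section 4 we show that, at a small loss, the items separate into independent groups, each using a bounded number of vehicle types. Section 5 solves one group by dynamic programming over a bounded number of time scales. The items at all other scales enter only through their average use of vehicle space. Section 6 proves the hardness results.

To summarize, the paper contributes (i) an efficient polynomial-time approximation scheme for increasing subadditive costs; (ii) a proof that, unless P = NP, its running time cannot be made polynomial in $1/\varepsilon$; and (iii) a proof that, unless P = NP, no approximation scheme exists for general increasing costs.

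**2. Review of Related Literature.** For one item, Birbil et al. (2015) survey the work on truckload and discount tariffs and give algorithms for the best stationary policy. Perera et al. (2017) study when stationary policies are optimal under general ordering costs.

With several items and fixed charges, the model is the joint replenishment problem. The power-of-two policies of Roundy (1985) and Jackson et al. (1985) come within 2% of the optimum, or within 6% for a fixed base period. Federgruen and Zheng (1992) extend these bounds to submodular setup costs, which still do not depend on the quantities ordered. Schulz and Telha (2011) study the complexity of the problem when each item is ordered at equal intervals. The closest work to ours is Segev (2025), which gives an efficient approximation scheme against all dynamic policies and returns a compactly encoded policy. That model has constant purchase and transportation charges and no backlogging.

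Quantity-dependent costs have been treated mostly for particular tariffs. Cha and Moon (2005) give heuristics for joint replenishment with quantity discounts, Ben-Khedher and Yano (1994) combine it with the packing of containers, and Jin and Muriel (2009) study full truckload costs in a distribution system. For time-varying demand over a finite horizon, Chan et al. (2002), Magnanti and Stratila (2012) and Hu et al. (2020) prove approximation guarantees for certain piecewise linear, concave and batch costs. We know of no earlier approximation scheme for the infinite-horizon model with item setup costs and a cost per truck.

Several of our tools are standard. Grouping consecutive items by a cost ratio goes back to Chakravarty et al. (1985), and pruning a list of capacities geometrically is familiar from buy-at-bulk network design (Guha et al., 2001). We also use shifting (Hochbaum and Maass, 1985), randomly shifted dyadic partitions (Arora, 1998), and the separation of large and small pieces in bin packing (Fernandez de la Vega and Lueker, 1981).

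**3. Mathematical Model.** There are $n$ items. We choose units so that every demand rate is one, and let $\rho_i>0$ be the weight of a unit of item $i$. At net inventory $y$, item $i$ incurs cost at the rate

$$f_i(y)=\begin{cases}h_iy,& y\ge0;\\ -b_iy,& y<0,\end{cases}$$

where $h_i>0$ and $0<b_i\le\infty$. Put $\eta_i=\min\{h_i,b_i\}$. An order $x\in\mathbb R^n_+$ is delivered at once and costs

$$t\Big(\sum_i\rho_ix_i\Big)+\sum_ip_i(x_i).$$

The functions $t$ and $p_i$ are increasing, in the weak sense, and vanish at zero. The fixed ordering cost $a>0$ is included in $t$, so $t(W)\ge a$ for $W>0$.

A *policy* consists of initial net inventories and a sequence of orders at distinct times, finitely many in each bounded interval. Its cost is the upper limit of its average cost over $[0,H]$ as $H\to\infty$. We write $v^*$ for the infimum over all policies.

A function $g$ is *subadditive* if $g(x+y)\le g(x)+g(y)$. If $g$ is also increasing, then $g(x)\le\lceil x/y\rceil g(y)$. Hence, for $x,y>0$,

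$$g(x)\le g(y)+x\,\frac{g(y)}y,\qquad\text{and}\qquad \frac{g(x)}x\le2\,\frac{g(y)}y\ \text{ if }x\ge y.\tag{1}$$

**Example 3.1 (Carload discount schedule).** Let trucks have capacity $C$ and setup costs $s_1\ge s_2\ge\dots\ge0$. Let $g$ be increasing and concave on $[0,C]$ with $g(0)=0$. For $W>0$, the carload schedule is

$$t(W)=a+\sum_{j\le\lceil W/C\rceil}s_j+\lfloor W/C\rfloor g(C)+g(W\bmod C).$$

The setup part is an increasing concave function of the subadditive function $\lceil W/C\rceil$. By concavity, $g(x)+g(y)$ is at least $g(x+y)$ if $x+y\le C$, and at least $g(C)+g(x+y-C)$ otherwise. Thus $t$ is subadditive.

We assume that the data are rational and that $t$ and the $p_i$ can be evaluated at rational points in polynomial time. The input includes a number $U\ge2$, in binary, such that $a$, the $\rho_i$, the $h_i$ and the finite $b_i$ lie in $[1/U,U]$, and $t(1),p_i(1)\le U$. A running time is *efficient* if it is at most a function of $\varepsilon$ times a polynomial in the input length whose degree does not depend on $\varepsilon$.

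**Theorem 3.1** *Let $t,p_1,\dots,p_n$ be increasing and subadditive, and let $\varepsilon>0$. A deterministic algorithm computes in efficient time a description of a periodic policy and an upper bound $\hat v\le(1+\varepsilon)v^*$ on its cost. From the description, the order placed at any given time can be computed in efficient time.*

The description is implicit because a period may contain exponentially many orders.

**Theorem 3.2** *Unless P = NP, the following hold, even without backlogging.*

*(i) No algorithm approximates $v^*$ within $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$, even if every $p_i$ is a fixed charge and $t$ is a fixed cost per truck.*

*(ii) There is an $\varepsilon_0>0$ such that no polynomial-time algorithm approximates $v^*$ within $1+\varepsilon_0$ for all increasing piecewise linear functions $t$ and $p_i$, with jumps allowed.*

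Until Section 6.2 all cost functions are subadditive. It is convenient to charge inventory costs to individual units.

**Definition 3.1** *A lot $(i,E,\tau)$ delivers at time $\tau\in[0,H]$ the demand of item $i$ that arises in $E\subseteq[0,H)$, a finite union of intervals. It has size $|E|$, weight $\rho_i|E|$ and cost $p_i(|E|)+\int_Ef_i(s-\tau)\,ds$. A plan on $[0,H)$ is a finite set of lots, with disjoint sets $E$ for each item, partitioned into consignments. The lots of a consignment share a delivery time and together pay $t$ of their total weight. A plan is complete if it serves all demand. Its cost rate is its total cost divided by $H$.*

**Lemma 3.1** *Repeating a complete plan gives a policy whose cost is at most the cost rate of the plan. The infimum of these cost rates is $v^*$.*

**Proof.** Merging simultaneous lots and consignments does not increase the ordering cost. Netting stock against backlog does not increase the inventory cost. This proves the first statement.

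Conversely, follow a policy of finite cost up to a large time $H$, and count any initial stock as ordered at time zero. Match deliveries to demand in first-in-first-out order, and delete the units that are not matched to $[0,H)$. The backlog at $H$ is $O(\sqrt H)$, because the cost of building it up is quadratic in its size. Deliver it at time $H$. By (1) this adds $o(H)$ to the cost. □

**4. Reduction to instances with few vehicle types.** From now on $\varepsilon$ is a sufficiently small power of two, and $O(\cdot)$ hides absolute constants. It suffices to reach the factor $1+O(\varepsilon)$.

**4.1 Budgets and penalties.** We first give each item a budget against which errors can be charged. For a set $A$ of items, let $\rho(A)$ and $\eta(A)$ denote the sums over $A$.

**Lemma 4.1** *In polynomial time one can partition the items into clusters $A$, and find powers of two $T_A$ and $x_i\ge T_A$ for $i\in A$, such that the budgets*

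$$S_i=\rho_iu_A+\frac{p_i(x_i)}{x_i}+\eta_ix_i,\qquad\text{where }u_A=\frac{t(\rho(A)T_A)}{\rho(A)T_A},$$

*satisfy $\sum_iS_i=O(v^*)$.*

**Proof.** Take a complete plan with cost rate at most $2v^*$. A consignment has class $j$ if its transportation cost lies in $[2^j,2^{j+1})$. For a nonempty class $j$, let $W_j$ be its largest weight, and let $H/T_j$ be the number of consignments of class at least $j$. Summing a geometric series shows that $\sum_jt(W_j)/T_j$ is at most four times the transportation cost rate.

Divide the cost of each consignment among its lots by weight. For item $i$, choose $j$ such that at least half of its quantity travels in classes $\le j$ and at least half in classes $\ge j$. By (1), its share of the transportation cost rate is at least $\rho_it(W_j)/(4W_j)$. At most a quarter of $[0,H)$ lies within $T_j/8$ of a consignment of class $\ge j$, so its inventory cost rate is at least $\eta_iT_j/32$. Therefore

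$$\sum_j\frac{t(W_j)}{T_j}+\sum_i\min_j\Big\{\eta_iT_j+\rho_i\frac{t(W_j)}{W_j}\Big\}=O(v^*).$$

Assign each item to its smallest minimizing $j$. The resulting clusters are intervals when the items are sorted by $\eta_i/\rho_i$. Applying (1) with $y=W_j$, and rounding $T_j$ down to a power of two, gives

$$\sum_A\Big(\frac{t(\rho(A)T_A)}{T_A}+\eta(A)T_A\Big)=O(v^*).\tag{2}$$

Since $v^*\le(nU)^{O(1)}$ and $t\ge a$, only $O(\log nU)$ powers of two can occur. A shortest path computation thus minimizes the left side of (2) over all partitions into intervals.

Next let $x_i$ minimize $p_i(x)/x+\eta_ix$ over the powers of two $x\ge T_A$. Again there are $O(\log nU)$ candidates. A lot of size $x$ costs at least $p_i(x)+\eta_ix^2/4$. Hence, for some lot size $x$ in the plan, $p_i(x)/x+\eta_ix$ is at most four times the purchase and inventory cost rate of item $i$. Round this $x$ down to a power of two, or replace it by $T_A$ if $x<T_A$. By (1) the value is then at most $2(p_i(x)/x+\eta_ix)+\eta_iT_A$. Summing over $i$ and using (2) proves the lemma. □

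Put $\theta_i=S_i/\eta_i$. Then $\theta_i\ge x_i\ge T_A$, and $p_i(\theta_i)\le2\theta_iS_i$ by (1). Let $\Theta_i$ be the power of two in $[4\theta_i/\varepsilon^2,8\theta_i/\varepsilon^2)$, and let $\Theta=\max_i\Theta_i$.

A *dyadic interval of level $l$* has the form $[j2^l,(j+1)2^l)$ with integers $j,l$. The dyadic intervals of length $\Theta_i$ are the *cells* of item $i$. A plan is *local* if, for every lot $(i,E,\tau)$, the set $E$ and the time $\tau$ lie in one cell of $i$. We allow demand to be *abandoned* at the unit penalty

$$\pi_i=4S_i/\varepsilon,$$

and include these penalties in the cost of an incomplete plan.

**Lemma 4.2** *(i) Some local plan on $[0,\Theta)$ has cost rate at most $(1+O(\varepsilon))v^*$.*

*(ii) If $H$ is a multiple of $\Theta$, the abandoned demand of a plan on $[0,H)$ can be served at a cost of at most its penalty plus $4\varepsilon H\sum_iS_i$. The new lots for a cell of an item depend only on the demand of that item abandoned in that cell.*

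**Proof.** (i) Repeat a complete plan of cost rate at most $(1+\varepsilon)v^*$ over the whole line, and translate it uniformly at random. Abandon every demand $s$ whose delivery time $\tau$ lies in a different cell. This happens for at most a fraction $|s-\tau|/\Theta_i$ of the positions of $s$, and

$$\pi_i|s-\tau|/\Theta_i\le\varepsilon\eta_i|s-\tau|\le\varepsilon f_i(s-\tau).$$

The part of the plan in $[0,\Theta)$ is local and has expected cost rate at most $(1+\varepsilon)^2v^*$.

(ii) Give cluster $A$ a departure at every multiple of $T_A/\varepsilon$, a number that divides $\Theta_i$ for $i\in A$. Cut the abandoned demand of each cell, from left to right, into lots of size $\varepsilon\theta_i$ and one smaller lot. If $h_i\le b_i$, send each lot with the last departure not after its beginning. Otherwise use the first departure not before its end.

Let $\phi_i$ be the abandoned fraction of item $i$. A lot $E$ has inventory cost at most $\eta_i|E|(\operatorname{diam}E+T_A/\varepsilon)$, and the diameters sum to at most $H$. The inventory cost rate is therefore at most $(\varepsilon+\phi_i/\varepsilon)S_i$. The purchase cost rate is at most

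$$\Big(\frac{\phi_i}{\varepsilon\theta_i}+\frac1{\Theta_i}\Big)2\theta_iS_i\le\Big(\frac{2\phi_i}\varepsilon+\varepsilon\Big)S_i.$$

By (1), a departure with weight $W$ costs at most $u_A(\rho(A)T_A+W)$, and there are at most $2\varepsilon H/T_A$ departures. This adds at most $(2\varepsilon+\phi_i)S_i$ per item to the cost rate. The total for item $i$ is at most $\pi_i\phi_i+4\varepsilon S_i$. □

**4.2 Vehicle types and groups of items.** In a local plan no consignment weighs more than $W_{\max}=\sum_i\rho_i\Theta_i$. A consignment lighter than $W_{\min}=a\min_i\rho_i/\pi_i$ can be abandoned without increasing the cost. We may thus assume that all weights lie between these bounds.

For each power $w$ of $1+\varepsilon$ in $[W_{\min},(1+\varepsilon)W_{\max}]$, form a *candidate* with capacity $w$. Its price is $t(w/(1+\varepsilon))$, rounded up to a power of $1+\varepsilon$. Among candidates of equal price retain only the largest. Every weight $W\in[W_{\min},W_{\max}]$ then fits in a candidate of price at most $(1+\varepsilon)t(W)$.

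Scan the candidates by increasing price. The first is a *record*. A later one is a record if its price per unit of capacity is less than $1/(1+\varepsilon)$ times that of the previous record. Keep the records, and keep every other candidate whose price is at most $4/\varepsilon$ times that of the latest record.

The kept candidates are the *vehicle types* $k=1,2,\dots$, with capacities $W_k$, increasing prices $t_k$ and unit prices $u_k=t_k/W_k$. By construction and (1),

$$t\big(W_k/(1+\varepsilon)\big)\le t_k,\qquad t(W)\le t_k+(1+\varepsilon)u_kW\quad\text{for all }W.\tag{3}$$

A *fleet plan* is a local plan in which every consignment is of one of two kinds. A *direct* consignment is a single lot and pays $t$ of its weight. A *vehicle* of type $k$ carries weight at most $W_k$ and is charged $t_k$.

**Lemma 4.3** *A consignment of weight $W\in[W_{\min},W_{\max}]$ can be repacked into vehicles and direct lots, without splitting a lot, at cost at most $(1+O(\varepsilon))t(W)$.*

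**Proof.** Take a candidate that holds $W$ and has price $t'\le(1+\varepsilon)t(W)$. If it was kept, we are done. Otherwise the latest record $k$ satisfies $t_k<\varepsilon t'/4$ and $u_kW\le(1+\varepsilon)t'$.

Send the lots of weight at least $W_k/\varepsilon$ directly. Gather the others into bundles lighter than $2W_k/\varepsilon$, all but one of which weigh at least $W_k/\varepsilon$. The bounds (3) for these parts sum to at most $(1+2\varepsilon)u_kW+t_k\le(1+O(\varepsilon))t'$.

A bundle of weight at most $W_k$ uses type $k$. A heavier bundle fits in a later candidate whose price is at most $1+\varepsilon$ times its bound (3). This price is at most $4t_k/\varepsilon$, so that candidate was kept. □

Call type $k$ *affordable* for item $i$ if $\rho_iu_k\le\pi_i/\varepsilon$. Let $k_i$ be the first type with $\rho_iu_k\le\varepsilon S_i$, or one more than the last type if there is none. There is an integer $D=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ such that

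$$\sum_{k'<k-D}t_{k'}\le\varepsilon t_k\ \text{ for all }k,\qquad\text{and no type }k<k_i-D\text{ is affordable for }i.\tag{4}$$

The first property holds because prices grow geometrically. For the second, note that every run of $O(\varepsilon^{-1}\log(1/\varepsilon))$ consecutive types contains a record. Every type has a higher unit price than the next record, and the unit prices of records fall by factors exceeding $1+\varepsilon$. The last record before $k_i$ has unit price above $\varepsilon S_i/\rho_i$. Going back $O(\varepsilon^{-1}\log(1/\varepsilon))$ records raises this above $4S_i/(\varepsilon^2\rho_i)$.

Cut the integers into blocks of $D/\varepsilon$ consecutive numbers, which can be done with $D/\varepsilon$ different offsets. The items whose $k_i$ lie in one block form a *group*. The *fleet* of the group consists of the types within distance $D$ of the block. It has at most $K=D/\varepsilon+2D$ types.

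**Lemma 4.4** *For some offset there is a fleet plan on $[0,\Theta)$, with cost rate at most $(1+O(\varepsilon))v^*$, in which every vehicle carries items of one group only, belongs to the fleet of that group, and is affordable for the items it carries.*

**Proof.** Start from Lemmas 4.2(i) and 4.3. Abandon every lot whose vehicle is not affordable for it. The penalty is at most $\varepsilon t_k$ per vehicle of type $k$.

Now take a vehicle of type $k$ and an index $k'<k-D$. Remove the lots of items with $k_i=k'$, of total weight $W$ say, and ship them separately at the same time. Those heavier than $W_{k'}$ go directly. The others are packed by next fit into vehicles of type $k'$. By (3) this costs at most $t_{k'}+3u_{k'}W$. By (4), the first terms add at most $\varepsilon t_k$ per vehicle. By the definition of $k_i$, the second terms add at most $3\varepsilon\sum_iS_i$ to the cost rate.

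Every item in a vehicle of type $k$ now has $|k_i-k|\le D$. This range of indices meets at most two blocks, and for a random offset it meets two with probability $2\varepsilon$. In that case use a copy of the vehicle for each of the two groups. □

**5. Solving an instance with few vehicle types.** Fix a group, and choose the unit of money so that its budgets sum to one. By Lemma 4.1 we can afford an additive error $O(\varepsilon)$ in its cost rate. A quantity is *bounded* if it is at most a function of $\varepsilon$ alone. All intervals called $J$ in this section are dyadic.

**5.1 Patterns and schedules.** Let $M=2^\mu=8/\varepsilon^3$ and $\Delta_i=\Theta_i/M\le\varepsilon\theta_i$. The dyadic intervals of length $\Delta_i$ are the *slots* of item $i$. Let $\delta_k$ be the largest power of two not exceeding $\varepsilon^3t_k/(KM)$. The dyadic intervals of length $\delta_k$ are the *$k$-slots*.

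We divide the space in a vehicle of type $k$ into *resources* $r$, each with a unit weight $\omega_r$. There is one *berth* resource for each weight $\varepsilon^2W_k(1+\varepsilon^2)^j\le W_k$ with $j=0,1,\dots$, and one *bulk* resource with $\omega_r=\varepsilon W_k$. We write $t_r=t_k$, and let $R$ be a bound, depending only on $\varepsilon$, on the number of resources in a fleet.

A *stowage* of type $k$ is a nonnegative integer vector $\sigma$ with $\sum_r\sigma_r\omega_r\le(1+2\varepsilon)W_k$. A vehicle with this stowage supplies $\sigma_r$ units of $r$. Every unit vector is a stowage, and always $\sigma_r\le2/\varepsilon^2$.

Item $i$ may use resource $r$ of type $k$ if $k$ is affordable for $i$, if $\delta_k\le\Delta_i$, and, in the case of a berth, if $\omega_r\le\rho_i\Theta_i$. Types that no item may use are omitted from the schedules below.

Divide each slot into $M(R+1)/\varepsilon^2$ equal *atoms*. A *pattern* for a cell of item $i$ either abandons an atom or assigns it to a pair (slot, mode). The slot must be in the cell, and the mode is "direct" or a resource that $i$ may use. The number of patterns is bounded. If the atoms assigned to a pair have total length $X>0$, they are treated as follows.

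- In direct mode they form one lot, which is charged $p_i(X)+t(\rho_iX)$.
- In mode $r$ they form $n_X=\lceil\rho_iX/\omega_r\rceil$ equal lots, which are charged $n_Xp_i(X/n_X)$ together. These lots *request*, in that slot, $n_X$ units of a berth resource or $\rho_iX/\omega_r$ units of a bulk resource.

Abandoned atoms pay the penalty. If the slot containing an atom begins $y$ time units after the slot to which the atom is assigned, the atom pays the inventory charge $\min_{|e|\le\Delta_i}f_i(y+e)$ per unit. Patterns of infinite cost are discarded.

The *inflated* request is the request multiplied by $1+\varepsilon$ for bulk, and the request itself for a berth. A request in one slot is at most $2\rho_i\Theta_i/\omega_r$. By affordability, every inflated request $d^+$ of item $i$ therefore satisfies

$$t_rd^+/\Delta_i\le BS_i,\qquad\text{where }B=16M/\varepsilon^4.\tag{5}$$

The *rate* of a request or supply of $r$ means $t_r$ times the number of units per unit of time.

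**Definition 5.1** *A schedule on a dyadic interval selects a pattern for every cell of every item, and attaches finitely many vehicles, with stowages, to dyadic subintervals. Its cost is the sum of the pattern costs and vehicle prices. Let $d_r(J)$ be the total request in slots equal to $J$, and $\sigma_r(J)$ the supply attached to $J$. A certificate consists of numbers $y_r(J)\ge0$, vanishing on intervals shorter than all slots and $k$-slots, such that*

$$y_r(J)+d_r(J)\le\sigma_r(J)+y_r(J')+y_r(J'')\tag{6}$$

*for every $r$ and every $J$ with halves $J'$ and $J''$.*

Thus $y_r(J)$ is the space that $J$ offers to lots with longer slots.

**Lemma 5.1** *Given a certificate, each lot requesting a resource can be assigned to a subinterval $J$ of its slot so that the type-$k$ lots assigned to $J$ weigh at most $(1+3\varepsilon)W_k$ times the number of type-$k$ vehicles attached to $J$. The lots assigned to $J$ can be computed from the data of $J$, its ancestors and their halves.*

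**Proof.** Fix $r$ and work downward. We maintain that the lots passed to $J$ request less than $y_r(J)+1$ units in total, and that none is passed if $y_r(J)=0$.

Add the lots whose slot is $J$. There are three recipients: the vehicles of $J$ and the two halves of $J$. Their quotas are the three terms on the right of (6). Skip the recipients with quota zero; if all quotas are zero, there are no lots. Give lots to each remaining recipient except the last until its quota is reached or the lots run out. The last receives the rest.

Every lot requests at most one unit, so by (6) each recipient gets less than its quota plus one. For a berth, integrality shows that the vehicles get at most $\sigma_r(J)$ units. For bulk, the excess weight is below $\varepsilon W_k$, and there is no excess if $J$ has no vehicle of type $k$. This gives the weight bound.

Along one path each item contributes one batch of equal lots per resource. The lots can therefore be handled by their multiplicities. □

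Let $\bar\sigma_r(J)$ and $\bar d_r^+(J)$ be the total supply and the total inflated request over all dyadic subintervals of $J$, including $J$. Put $N_0=R(B+1)$, and let $Z$ be the cost rate of our group in the plan of Lemma 4.4.

**Lemma 5.2** *There is a schedule on $[0,\Theta)$ with cost rate at most $(1+O(\varepsilon))Z+O(\varepsilon)$ such that*

$$\bar d^+_r(J)\le\bar\sigma_r(J)\quad\text{for all }r\text{ and }J.\tag{7}$$

*Its vehicles of type $k$ are attached to $k$-slots, at most $N_0$ to each.*

**Proof.** We may assume $Z\le4/\varepsilon$, the cost rate of abandoning everything. Vehicles of type $k$ then have frequency at most $4/(\varepsilon t_k)$, and each carries at most $\Theta_i$ units of item $i$. If $\delta_k>\Delta_i$, then $\Theta_i\le\varepsilon^3t_k/K$, so these vehicles serve at most a fraction $4\varepsilon^2/K$ of item $i$. Abandoning all such lots adds $O(\varepsilon)$ to the cost rate.

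In a vehicle of type $k$, trim each lot of weight at least $\varepsilon^2W_k$ down to the nearest berth weight. This abandons at most a fraction $\varepsilon^2$ of the lot. The lighter lots are bulk. Give the vehicle one berth unit for each trimmed lot, and as many bulk units as its inflated bulk request, rounded up. This is a stowage. Attach the vehicle to the $k$-slot containing its delivery time. That $k$-slot lies inside the delivery slot of every lot on board, which gives (7).

For each demand slot and each pair (delivery slot, mode), round the quantity served down to whole atoms. This abandons at most a fraction $\varepsilon^2$ of the demand and defines the patterns. Requests and inventory charges do not increase. Neither do the costs of direct and berth lots, by subadditivity and monotonicity. The same holds for bulk when $n_X=1$.

For bulk with $n_X\ge2$, the new lots weigh more than $\omega_r/2$ and the old lots less than $\varepsilon\omega_r$. Apply (1) with $y$ equal to the size of the old lot with the lowest unit price. It shows that the purchase cost grows by a factor of at most $1+2\varepsilon$.

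It remains to spread out the vehicles. Fix a resource $r$ of type $k$ and an interval $J$ with $|J|\ge\delta_k$. We claim that some set of at most $\bar d_r^+(J)+|J|/\delta_k$ vehicles in $J$, each supplying $r$, satisfies (7) for $r$ on all subintervals of $J$. By induction, take the union of such sets for the two halves, or the empty set if $J$ is a $k$-slot. If (7) fails for $J$, add vehicles supplying $r$ until it holds. Each vehicle supplies at least one unit, so the set then has at most $\bar d^+_r(J)+1$ members. This proves the claim.

By (5), $\bar d_r^+(J)\le B|J|/\delta_k$. Hence at most $N_0|J|/\delta_k$ vehicles of type $k$ are needed for all the inequalities inside $J$. Discard the others at the root, and proceed downward. If $J$ respects this limit but one half exceeds its own limit, move the surplus to the other half, choosing vehicles that the first half does not need. This preserves (7) and ends with at most $N_0$ vehicles per $k$-slot. □

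We call this schedule, repeated periodically, the *comparison schedule*. Let $B'=4N_0KM/\varepsilon^5$. Then $B'\ge B$ and $t_k\le B'\delta_k$, and the comparison schedule satisfies $t_r\bar\sigma_r(J)/|J|\le B'$.

**5.2 Dynamic programming over time scales.** Rounding the state of a dynamic program at every dyadic level would accumulate an error that depends on the instance. We therefore arrange the levels into a bounded number of stages.

The *level* of item $i$ is $\log_2\Theta_i$, and that of type $k$ is $\log_2\delta_k$. Let $S(l)$ be the total budget of the items of level $l$. Given $\beta>0$, *mark* the levels with $S(l)\ge\beta$, the levels of the types, and the lowest item level. Let $m$ be the number of marked levels. Since

$$\sum_{j\ge0}2^{-j}\,\#\{l:S(l)\ge2^{-j}\}\le2,$$

there is a bounded $j$ such that $\beta=2^{-j}$ satisfies

$$RB\sqrt{\mu\beta m}\le\varepsilon.\tag{8}$$

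Fix this $\beta$. Then $m\le K+1+1/\beta$ is bounded. Choose the least positive integer $\nu$, then $\Lambda$, and then the largest power of two $\gamma$, such that

$$mRB'2^{-\nu/2}\le\varepsilon,\qquad\Lambda=\frac{(m+1)(\nu+\mu)}{\varepsilon^2},\qquad mRB'2^\Lambda\gamma\le\varepsilon.\tag{9}$$

Call the levels in one residue class modulo $\Lambda$ *gates*. A level is *forbidden* if it lies in $(g-\nu,g+\mu]$ for a gate $g$. For a random class, the number of forbidden marked levels plus the budget at forbidden levels has mean $\varepsilon^2$. We can thus choose the class so that no marked level is forbidden and the forbidden items have total budget at most $\varepsilon^2$. Abandon these items, at a cost rate of at most $4\varepsilon$, and delete them from the comparison schedule.

The *zone* of gate $g$ is the set of levels $(g-\Lambda,g]$. Its remaining items and types satisfy

$$2^{g-\Lambda}<\Delta_i<\Theta_i\le2^{g-\nu},\qquad2^{g-\Lambda}<\delta_k\le2^{g-\nu},\qquad t_k\le B'2^{g-\nu}.\tag{10}$$

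A *stage* consists of a zone containing a marked level, with gate $g$, and the unmarked zones above it, up to a gate $c\ge g$. The next stage begins directly above $c$. The last stage ends at the first gate $c\ge g$ with $2^c\ge\Theta$. There are at most $m$ stages.

The items and types of the marked zone are *native* to the stage. The other items of the stage are *light*, and $s_\ell$ denotes their total budget in stage $\ell$. An item can use only types of its own or earlier stages.

A *module* of a stage is a schedule with a certificate on an interval $I$ of level $c$, for the items and types of this and all earlier stages. It *promises* the vector $z$ if $t_ry_r(I)/|I|\ge z_r$ for all resources of these types. A *grid vector* has entries in $\{0,\gamma,2\gamma,\dots,B'\}$. For each grid vector we store at most one module promising it, with an upper bound on its cost rate. Before the first stage we store only the empty module.

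---
**Algorithm 1: Computing the modules of stage $\ell$**

1. Enumerate all choices of a stored module of the previous stage for each subinterval of $[0,2^g)$ of level $g-\Lambda$, of at most $N_0$ vehicles with stowages for each $k$-slot in $[0,2^g)$ of each native type $k$, and of a grid vector $w$. For $J\subseteq[0,2^g)$ of level above $g-\Lambda$, let $C_r(J)$ be the number of units of $r$ supplied by the chosen vehicles in $J$ or promised by the chosen modules in $J$.
2. Apply Lemma A.1, with accuracy $\gamma$, to the following problem. Select a pattern for each cell in $[0,2^g)$ of each native item, and one pattern for each light item, at minimum cost rate. The inflated native requests inside each $J$ must be at most $C_r(J)$. The mean rate of all inflated native and light requests for $r$ must be at most $w_r$. Skip this choice if the lemma reports infeasibility.
3. For each resource $r$ of an earlier stage, attach to each chosen module $\lceil\gamma B'2^{g-\Lambda}/t_r\rceil$ vehicles supplying one unit of $r$. The resulting schedule on $[0,2^g)$, without the light items, is the *base*.
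4. For each grid vector $z$, repeat the base and the light patterns over $[0,2^c)$, and add vehicles as described below so that the result promises $z$. Keep the module with the smallest cost bound for each $z$.
---

We first check that the base has a certificate. Step 2 violates its constraints by a factor of at most $1+\gamma$. For a native berth, the requests and $C_r(J)$ are integers, and $\gamma C_r(J)\le\gamma2^\Lambda B'<1$, so there is no violation. For native bulk, the inflation absorbs the violation. For an earlier resource, Step 3 supplies at least $\gamma C_r(J)$ further units in $J$. By (10) this has cost rate at most $B'(\gamma+2^{-\nu})$ per resource.

The available units minus the native requests are thus nonnegative in every $J$, and these differences extend the certificates of the chosen modules. Let $z'$ be the resulting promise of the base, and let $q_r$ be the mean rate of the light requests. Then

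$$z'_r-q_r\ge t_rC_r([0,2^g))/2^g-(1+\gamma)w_r.\tag{11}$$

We now specify Step 4. Let $q_r(s)$ be the sum, over the light items, of the request rates in their slots containing time $s$. For $J$ of level between $g$ and $c$, let $q_r^J$ be the part of this sum that comes from slots longer than $J$. It is constant on $J$. Set

$$y_r(J)=|J|\,(z_r+q^J_r)/t_r.$$

Above level $g$, relation (6) holds with equality. At level $g$ all light slots are longer than $J$, and (6) holds once we attach to $J$ another $\lceil2^g(z_r+q_r^J-z'_r)^+/t_r\rceil$ vehicles, each supplying one unit of $r$.

To bound their cost, take $s$ uniform in $[0,2^c)$. By (5), the light items of level $l$ contribute a number in $[0,BS(l)]$ to $q_r(s)$, and $S(l)<\beta$. This contribution depends only on the binary digits of $s$ in positions $l-\mu,\dots,l-1$. Levels at least $\mu$ apart are therefore independent, and

$$\operatorname{Var}q_r(s)\le2\mu B^2\beta s_\ell.$$

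By (10), the vehicles added in Step 4 have cost rate at most

$$\sum_r\Big[(z_r+q_r-z_r')^++B\sqrt{2\mu\beta s_\ell}+B'2^{-\nu}\Big].\tag{12}$$

The stored bound of the new module is the sum of (12), the mean of the bounds of the chosen modules, and the cost rates of the patterns and vehicles from Steps 1–3.

**Lemma 5.3** *The stages run in efficient time. The smallest bound stored at the last stage exceeds the cost rate of the comparison schedule by at most $O(\varepsilon)$.*

**Proof.** The number of stages, the number of choices in Step 1 and the number of constraints in Step 2 are bounded. The running time follows from Lemma A.1.

Consider stage $\ell$ and an interval $J$ of level $c$ in the comparison schedule. Let $\varphi(J)$ be the cost rate in $J$ of the items and vehicles of stages up to $\ell$, and let

$$z_r(J)=t_r\big(\bar\sigma_r(J)-\bar d^+_r(J)\big)/|J|\in[0,B'].$$

We show by induction that some stored module promises at least $z(J)$ and has bound at most $\varphi(J)+e_\ell$, where $e_0=0$ and

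$$e_\ell-e_{\ell-1}=O\Big(RB\sqrt{\mu\beta s_\ell}+RB'(\gamma+2^{-\nu/2})\Big).\tag{13}$$

Sample $2^\nu$ subintervals of $J$ of level $g-\nu$, uniformly and independently, and concatenate them to fill $[0,2^g)$. By (10) they carry whole native cells and whole $k$-slots. For each light item, sample independently one of its cells in $J$ and take its pattern. Replace each subinterval of level $g-\Lambda$ by the module given by the induction hypothesis. The expected cost rate of this selection, counting modules at their bounds, is at most $\varphi(J)+e_{\ell-1}$.

Let $w$ be the mean rate of the sampled inflated native and light requests, rounded up to the grid. The modules, the native vehicles and $w$ form a choice in Step 1. By (7), the sampled patterns satisfy the constraints of Step 2 inside each sampled subinterval. The constraints for longer intervals follow by addition. Hence the patterns found in Step 2 cost no more than the sampled ones.

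Let $Y_r$ be the mean of $t_r(\bar\sigma_r-\bar d_r^+)/2^{g-\nu}$ over the sampled subintervals, minus the mean inflated request rate of the sampled light patterns. By independence and (5),

$$\mathbb E\,Y_r=z_r(J),\qquad\operatorname{Var}Y_r\le B'^2\,2^{-\nu}+B^2\beta s_\ell.$$

Relation (11) gives $z'_r-q_r\ge Y_r-2\gamma B'$. Let $z$ be $z(J)$ rounded up to the grid. Then

$$(z_r+q_r-z'_r)^+\le|Y_r-\mathbb E\,Y_r|+3\gamma B'.$$

Take expectations in (12) and add the cost of Step 3. Some outcome is no worse than the mean, which proves (13).

Finally, $\sum_\ell\sqrt{s_\ell}\le\sqrt m$. By (8) and (9), the errors (13) sum to $O(\varepsilon)$. At the last stage $\varphi(J)$ is the cost rate of the comparison schedule. □

**5.3 The complete algorithm.**

**Proof of Theorem 3.1.** Compute the budgets and the vehicle types. For each offset, run the stages for every group, and keep the offset with the smallest total bound $\hat Z$. Here $\hat Z$ is expressed in the original unit of money and includes the penalties of the forbidden items. Lemmas 4.1, 4.4, 5.2 and 5.3 give $\hat Z\le(1+O(\varepsilon))v^*$.

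The selected modules have lengths that are powers of two, so they have a common period. Deliver each direct lot at the start of its slot. Deliver every other lot at the start of the interval assigned by Lemma 5.1. Serve the abandoned demand by Lemma 4.2(ii). Two corrections remain.

First, the inventory charges of the patterns were optimistic. Each unit was charged $f_i(y^*)$ for some $y^*$ within $2\Delta_i$ of its true waiting time $y=s-\tau$. Put $e_i=2\Delta_i$ if $h_i\le b_i$, and $e_i=-2\Delta_i$ otherwise. Add $e_i$ to the initial net inventory, so that the unit intended for demand $s$ serves demand $s+e_i$. The number $y+e_i-y^*$ is zero or has the sign of $e_i$, and its absolute value is at most $4\Delta_i$. Hence

$$f_i(y+e_i)\le f_i(y^*)+4\eta_i\Delta_i\le f_i(y^*)+4\varepsilon S_i.$$

In particular, there is no backlog when $b_i=\infty$.

Second, the vehicles may be overloaded. Divide all times, quantities and initial inventories by $\kappa=(1+\varepsilon)(1+3\varepsilon)$. The load per vehicle of type $k$ becomes at most $W_k/(1+\varepsilon)$. By (3) and subadditivity, the true transportation cost of these loads is at most the sum of the vehicle prices. No other cost per period increases, and the period shrinks by the factor $\kappa$. After merging simultaneous deliveries, we have a policy of cost at most

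$$\hat v=\kappa\Big(\hat Z+8\varepsilon\sum_iS_i\Big)\le(1+O(\varepsilon))v^*.$$

To find the order at a given time, descend through the dyadic intervals containing that time. There are $O(\log(nU/\varepsilon)+\Lambda)$ relevant levels. The patterns, vehicles and certificate values on this path and on its halves are read from the stored bases or computed from the formulas of Step 4. Lemma 5.1 then gives the lots. The lots of Lemma 4.2(ii) are determined by the current and preceding cell of each item, whose patterns are found in the same way. □

**6. Hard instances.** In both reductions $b_i=\infty$ for all items.

**6.1 Identical trucks.** We use 3-Partition. The input consists of integers $w_1,\dots,w_{3m}$, strictly between $C/4$ and $C/2$, with sum $mC$. Deciding whether they can be split into $m$ sets of sum $C$ is NP-complete even when $C$ is polynomial in $m$ (Garey and Johnson, 1979).

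**Proof of Theorem 3.2(i).** Item $0$ has weight $\rho_0=mC$ and fixed purchase charge $1$. Item $i\ge1$ has weight $w_i/m$ and fixed purchase charge $m^2$. All holding rates are $2$. Put $C'=(m+1)C=\sum_i\rho_i$ and $t(W)=C'\lceil W/C'\rceil$.

Let $x_0^*=1$ and $x_i^*=m$ for $i\ge1$. A lot serving $[s,s+x)$ from time $\tau\le s$ costs

$$2x_i^*x+\big[(x-x_i^*)^2+2x(s-\tau)\big].$$

Define the *excess* of an order of weight $W$ as $t(W)-W$ plus the bracketed terms of its lots. A complete first-in-first-out plan then costs $v_0H$ plus its total excess, where $v_0=2+6m^2+C'$. If a partition exists, order item $0$ at every integer time together with the $m$ sets in rotation. All excesses vanish, so $v^*=v_0$.

Conversely, let $\zeta=1/(4mC')$ and suppose that $v^*<v_0+\zeta^2/(4m)$. The proof of Lemma 3.1 gives a first-in-first-out plan with $H>4m$ and total excess below $\zeta^2H/(4m)$. Item $0$ has at least $H/2$ lots, since otherwise its terms $(x-1)^2$ would sum to more than $H/2$. Fewer than $H/(4m)$ orders have excess at least $\zeta^2$. Hence there are $m$ consecutive orders, each with excess below $\zeta^2$.

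In these orders every lot has $|x-x_i^*|<\zeta$ and $s-\tau<\zeta$. For each of them, the integer $\sum\rho_ix^*_i$, taken over the items it contains, differs from $t(W)$ by less than one. It is therefore a positive multiple of $C'$, and it is at most $2mC$. So the order contains item $0$ and a set of other items with $\sum w_i=C$.

Successive lots of item $0$ in these orders are at most $1+2\zeta$ apart. The $m$ orders thus span at most $(m-1)(1+2\zeta)<m-2\zeta$ time units. Two lots of an item $i\ge1$ in these orders would be at least $m-2\zeta$ apart. The $m$ sets are therefore disjoint and form a partition. The relative gap between the two cases is inverse polynomial, which proves the claim. □

**6.2 Increasing costs that are not subadditive.** Without subadditivity, each item can be tied to its own set of shipment sizes, and the separation in Lemma 4.4 fails. We use the following fact: for some constant greater than one, it is NP-hard to approximate the vertex cover number of a cubic graph within that constant (Alimonti and Kann, 2000).

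**Proof of Theorem 3.2(ii).** Take a cubic graph on vertices $1,\dots,N$, with cover number $k^*\ge N/2$. Let $\alpha>0$ be a small rational constant and $L=\lceil N^2/\alpha^3\rceil$. Put $T_0=0$ and $T_v=L^{v-N-2}$ for $1\le v\le N+1$.

An order has *class* $v\le N$ if its weight lies in $(4T_{v-1},4T_v]$, and class $N+1$ if it is heavier. The transportation cost of class $v$ is $(2+\alpha)T_v$. There are $n=5N/2$ items, all of unit weight.

- Vertex $v$ gives an item with holding rate $2$. Its purchase cost is $T_v$ on $(0,T_v]$ and $1+x$ beyond.
- Edge $uv$, with $u<v$, gives an item with holding rate $L$. Its purchase cost is $T_u$ on $(0,T_u]$, $T_v$ on $(T_u,T_v]$, and $Lx$ beyond.

We show that

$$\big|v^*-(n+2N+\alpha k^*)\big|=O(\alpha^2N).\tag{14}$$

An approximation of $v^*$ within $1+\alpha^2$ then determines $k^*$ within a factor $1+O(\alpha)$, which proves the theorem.

*Upper bound.* Assign each edge to an endpoint in a minimum cover. For each cover vertex $v$, order $T_v$ units of item $v$ and of its assigned edges every $T_v$ time units. Order every other vertex item in lots of size one. Choose the phases so that no two orders coincide. The cost is at most $n+2N+\alpha k^*+O(N/L)$.

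*Lower bound.* Take a policy of cost $O(N)$, and average over a long horizon. Call the quantity of one item in one order a lot. A lot is *regular* if, for some $v\le N$, its order has class $v$, its size is at most $T_v$, and its item is $v$ or an edge at $v$. A lot of vertex item $v$ is *large* if its size exceeds $T_v$. All other lots are *stray*.

A stray lot either has unit price $L$, or has price $T_v$ and size at most $T_v$ in an order of class $w\ne v$. In the second case its size is at most $4T_v/L$ if $w<v$, and at most $T_w/L$ if $w>v$. Its size is thus always at most $4/L$ times the cost of its order. The total stray quantity per unit of time is therefore $O(N^2/L)=O(\alpha^3)$.

Cut time into windows of length $\lambda=\alpha^2$. In a window, let $g_v$ be $T_v$ times the number of orders of class $v$, and call $v$ *active* if $g_v\ge\lambda/3$. An edge with no active endpoint receives less than $2\lambda/3$ in regular lots. It must then receive at least $\lambda/6$ in stray lots, or start the window with stock at least $\lambda/6$ and pay at least $L\lambda^2/72$ for holding it. Consequently, the active vertices form a cover in all but an $O(\alpha)$ fraction of the windows.

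Every unit purchased costs at least one, which accounts for a cost rate of $n$. Of the remaining cost, charge to vertex $v$ its holding cost, one per large lot, and $(2+\alpha)g_v$ per window. For the stock $I$ of item $v$, define

$$\psi(I)=\big((1-I)^+\big)^2+\alpha(3\alpha-I)^+ .$$

This function is decreasing, with values in $[0,1+3\alpha^2]$. The absolute value of its slope is at most $2+\alpha$ everywhere, and at most $2-3\alpha$ for $I\ge2\alpha$. Between orders, $2I+d\psi/ds$ is at least $2$, and at least $2+\alpha$ when $I<3\alpha$. In every window, the charge to $v$ plus the change in $\psi$ is therefore at least

$$2\lambda-3\alpha^2\cdot(\text{number of its large lots})-3\cdot(\text{its stray quantity}).$$

The bound improves by $\alpha\lambda$ if $I<3\alpha$ throughout the window. It improves by $4\alpha g_v\ge\alpha\lambda$ if $v$ is active and $I\ge2\alpha$ throughout. If the stock takes a value below $2\alpha$ and a value of at least $3\alpha$, then the item receives at least $\alpha$ units in the window, since $\lambda<\alpha$. Its long-run supply rate is one, so this happens in at most a fraction $\alpha$ of the windows.

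Sum over vertices and windows. The changes in $\psi$ telescope, and there are $O(N)$ large lots per unit of time. The cost is thus at least $n+2N+\alpha k^*-O(\alpha^2N)$, which proves (14). □

**7. Conclusion and Future Research.** We have shown that the multi-item EOQ model with increasing subadditive purchase and transportation costs can be approximated to any accuracy, against all policies, in efficient time. Unless P = NP, the scheme cannot be made fully polynomial, and it cannot be extended to all increasing costs.

The dependence of the running time on $\varepsilon$ is far too large for practical use, and we report no computations. A practical algorithm with a good constant guarantee remains to be found. Our proofs also do not cover the opportunity costs of Birbil et al. (2015), under which the holding rate depends on the price actually paid, or tariffs that depend on both weight and volume. We leave these two extensions open.

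**Appendix A. Selecting Patterns.** The next lemma is the usual trimming argument for knapsack problems. Carrying it out on a balanced tree keeps the number of constraints out of the exponent of the input length.

**Lemma A.1** *Suppose that one option must be selected from each of $N$ finite lists. Each option has a cost and a load in $\mathbb R^d_+$. Let $C\in\mathbb R_+^d$ and $0<\gamma\le1$, and call a selection feasible if its total load is at most $C$. In time $F(d,\gamma)$ times a fixed polynomial, for some function $F$, one can either report correctly that no selection is feasible, or find a selection with load at most $(1+\gamma)C$ that costs no more than any feasible selection.*

**Proof.** Delete the options that exceed $C$ in some coordinate. Omit the coordinates with zero capacity, and scale the other capacities to one. Place the lists at the leaves of a binary tree of depth $h=\lceil\log_2N\rceil$, and use the grid

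$$\frac\gamma{4N}\Big(1+\frac{\gamma}{4(h+1)}\Big)^j,\qquad j=0,1,\dots$$

At a leaf, round each load up to the grid. At an inner node, add the entries of the two children in all possible ways and round up. At every node, discard the vectors with a coordinate above $1+\gamma$, and keep the cheapest entry for each remaining vector.

The rounded load of a feasible selection is at most $(1+\gamma/4)e^{\gamma/4}\le1+\gamma$. Hence an entry at least as cheap reaches the root. The true load of any entry is at most its rounded load. Each table has $O(\gamma^{-1}\log^2(2N/\gamma))^d$ entries, which is at most $F(d,\gamma)N$. □
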